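# How Many Layers of a Planted Forest Can Be Clustered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted forest model, $K$ preferential attachment trees of comparable size, with attachment parameter $\alpha>-1$, are hidden among Erdős–Rényi edges of mean degree $n^\gamma$. Each tree is a community. Wang and Xu showed that the children of the roots can be clustered consistently, as can the grandchildren when $\alpha=0$, and left the deeper layers open. We prove that layer $s$ can be clustered consistently at every noise level they allow if and only if $s\le 2+\alpha$. For fixed $s$ and all but finitely many $\gamma\in(0,1)$ with $\gamma\le 1/(1+\alpha)$, we compute the limit of the optimal community-balanced error. When $s\to\infty$ and $s$ stays below the typical depth by a constant factor, this error passes from zero to that of random guessing at an explicit value of $s\gamma^2$. A polynomial-time algorithm that knows $s$ and the model parameters attains these bounds.

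## 1 Introduction

Most of the theory of community detection concerns static models, where labels are revealed by edge densities. In a growing network, a label may instead be inherited from the node that recruited the newcomer. The planted forest model (Crane and Xu, 2024; Wang and Xu, 2026) isolates this mechanism. It overlays $K$ preferential attachment trees with an Erdős–Rényi graph of edge probability $\theta$, and asks which tree each node belongs to.

Wang and Xu (2026) showed that the whole network cannot be clustered consistently once $\theta$ is of order $1/n$. They therefore studied subsets such as *layer $s$*, the nodes at tree distance $s$ from a root. Assuming
$$\theta\le C_0\,n^{-\frac{1+\alpha}{2+\alpha}-\delta}\quad\text{for some }C_0,\delta>0,\tag{1}$$
they recovered layer 1 for all $\alpha>-1$, and layer 2 for $\alpha=0$. The remarks after their Theorem 3 raise the cases of layer 2 with general $\alpha$ and of layers $s\ge3$.

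Our first contribution is a lower bound, valid for every estimator, together with a matching algorithm. Condition (1) suffices for layer $s$ exactly when $s\le2+\alpha$. Thus their consistency result extends neither to layer 3 when $\alpha=0$ nor to layer 2 when $\alpha<0$. This follows from a formula for the optimal error on each fixed layer when $n\theta=n^\gamma$. Apart from finitely many values, the formula covers all $\gamma\in(0,1)$ if $\alpha\le0$, and all $\gamma\in(0,1/(1+\alpha)]$ if $\alpha>0$.

Our second contribution is a sharp threshold for growing $s$ below the typical depth. The deepest recoverable layer has order $1/\gamma^2$, until this quantity reaches the order $\log n$. Distances in the noise graph are only of order $1/\gamma$, so labels can be traced along paths far longer than the shortest ones. When $n\theta$ is bounded, every layer up to $1-\varepsilon$ times the typical depth is recoverable.

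Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 states the results. All proofs are in the supplement.

### 1.1 Literature Review

The closest work is Wang and Xu (2026), and we know of no other bounds for layers in this model. Hajek and Sankagiri (2019) and Wang and Wang (2026) study communities defined by label-dependent attachment probabilities. Devroye et al. (2026) and Bhamidi and Sakanaveeti (2026) locate the root of a uniform attachment tree in Erdős–Rényi noise. Shen and Kolaczyk (2026) identify hubs by comparing degree gaps with noise fluctuations. Detection of planted trees is studied by Massoulié et al. (2019) and Addario-Berry et al. (2026), and our Lemma 5 is a second-moment calculation of the type customary there.

Several of our tools are borrowed. The continuous-time construction is classical (Kendall, 1966; Rudas et al., 2007). The conditional independence of parents is the representation of Berger et al. (2014) and Sénizergues (2021). Layer sizes are studied by Hwang (2007) and Sénizergues (2021), and we rederive the estimates we need. Lemma 4 uses the planting trick (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2022). Our anchors adapt the degree thresholding of Wang and Xu, and the greedy climb in Section 3.2 is the root search of Borgs et al. (2012).

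## 2 Model and Problem Formulation

### 2.1 Notation

We write $x_+=\max(x,0)$, and "whp" for "with probability tending to one". Set
$$\beta=\frac1{2+\alpha},\qquad \lambda=n\theta=n^\gamma,\qquad \omega=\frac{\gamma}{2\beta}.$$
In this notation, (1) says that $\limsup\gamma<\beta$.

### 2.2 Planted Forest Model

Fix $\alpha>-1$ and $K\ge2$. A preferential attachment tree starts from a root joined to a second node. Each later node chooses its parent with probability proportional to degree plus $\alpha$. Let $\boldsymbol F$ consist of $K$ independent such trees, with sizes $n_1,\dots,n_K$ summing to $n$. Throughout, we assume $\min_k n_k\ge c_0n$ for a constant $c_0>0$.

The observed graph $\boldsymbol G$ is the union of $\boldsymbol F$ and an independent Erdős–Rényi graph $\mathrm{ER}(\theta)$ on the same nodes. The nodes receive uniformly random *names*, so that names carry no information. The label $\ell(u)$ is the tree containing $u$.

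### 2.3 Community Detection Problem

Let $\mathcal L_s^k$ be the set of nodes at depth $s$ in tree $k$. The optimal community-balanced error on layer $s$ is
$$R_s=\inf_{\hat\ell}\ \mathbb E\Biggl[\min_{\sigma\in S_K}\frac1K\sum_{k=1}^K\frac{|\{u\in\mathcal L_s^k:\hat\ell(u)\ne\sigma(k)\}|}{|\mathcal L_s^k|}\Biggr],$$
with $0/0=0$. The estimator sees $\boldsymbol G$, may be randomized, and may depend on $s$ and all model parameters. Always $R_s\le1-1/K$.

We call layer $s$ *recoverable* if $R_s\to0$. For the depths considered here, the $K$ layer sizes are comparable in probability (Lemma 2). Recoverability is therefore equivalent to consistency in the unweighted local error of Wang and Xu.

An estimator can add noise edges itself, so $R_s$ is nondecreasing in $\theta$. We accordingly assume $\lambda\ge1$.

### 2.4 Overview of Recovery Guarantees

The following informal picture explains the results. Let $x_0,x_1,\dots,x_s$ be the path from a layer-$s$ node to its root, and let $x_j$ arrive at time $n^{1-y_j}$. Then $y_1,\dots,y_{s-1}$ behave like ordered uniform variables.

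The node $x_j$ has about $n^{\beta y_j}$ children. This exceeds the fluctuation $\sqrt\lambda$ of its noise degree only if $y_j>\omega$. Otherwise it looks like a late arrival, so we put
$$\hat y_j=y_j\mathbf 1\{y_j>\omega\}.$$

Finding $x_j$ among the neighbors of $x_{j-1}$ takes about $n^{(\gamma-\hat y_j)_+}$ guesses. Wrong guesses matter only if one of them leads, through a noise edge, to a shallow node that resembles the next ancestor $x_J$. For fixed $s$ there are about $n^{\beta(1-\hat y_J)}$ such nodes. Hence misleading paths should exist when $\Phi>0$, where
$$\Phi=\max_{1\le J\le s}\Phi_J,\qquad \Phi_J=\sum_{j=1}^{J-1}(\gamma-\hat y_j)_++\gamma-1+\beta(1-\hat y_J).\tag{2}$$

## 3 A Two-Stage Algorithm

### 3.1 Stage I: Ranks and Anchors

Place each node in a set $U$ independently with probability $\eta=(\log n)^{-2}$. Sort the other nodes by decreasing number of neighbors in $U$, breaking ties by name. Let $\operatorname{rk}(v)$ be the position of $v$. From now on we work in $\boldsymbol G\setminus U$.

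Take the subgraph induced by the first $L=\lceil\sqrt{\log n}\rceil$ nodes, and order its components by their smallest rank. The first $K$ components are the *anchors*, and each is given its own label.

### 3.2 Stage II: Rank-Guided Search

The *address* of a path $u_0,\dots,u_j$ is $(r_1,\dots,r_j)$, where $r_i$ is the position of $u_i$, in order of rank, among the neighbors of $u_{i-1}$ that are not earlier on the path. The starting node and the address determine the path. We run one of two searches from every node $u$.

**Fixed $s$, with tuning parameter $\delta>0$.** Put $\overline{\operatorname{rk}}(v)=\operatorname{rk}(v)$ if $\operatorname{rk}(v)\le n^{1-\omega-\delta}$, and $\overline{\operatorname{rk}}(v)=n$ otherwise. Accept an anchor if it contains the endpoint of a path $u=u_0,\dots,u_s$ satisfying
$$r_1\cdots r_{J-1}\,\theta\,\overline{\operatorname{rk}}(u_J)^\beta\le n^{-\delta}\qquad\text{for all }1\le J\le s.\tag{3}$$

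**Growing $s$, with tuning parameter $\zeta\in(0,1)$.** Put $j_0=\lceil(3+\alpha)s\gamma\rceil$. For each address of length $j_0$ with $r_1\cdots r_{j_0}\le n^\zeta$:

1. Follow the address from $u$ to $u_{j_0}$, if such a path exists.
2. Grow a tree from $u_{j_0}$ for up to $\lceil\lambda\rceil$ steps. At each step, attach the unvisited node of smallest rank that is adjacent to the tree.
3. Accept any anchor that has a node within distance $s-j_0$ of $u_{j_0}$ in this tree.

In both cases $u$ takes the label of an accepted anchor. If there is none, or if $u\in U$, it takes a uniformly random label. Both searches run in polynomial time. For the second, this follows from the address count in Section S3.

## 4 Theoretical Analysis

**Theorem 1 (fixed layers).** *Fix $s\ge1$ and $\gamma\in(0,1)$ with $\gamma\le1/(1+\alpha)$. Let $y_1<\dots<y_{s-1}$ be the order statistics of $s-1$ independent uniform variables on $(0,1)$, let $y_s=1$, and define $\Phi$ by (2). Then*
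$$\Bigl(1-\frac1K\Bigr)\mathbb P(\Phi>0)\le\liminf_{n\to\infty} R_s\le\limsup_{n\to\infty} R_s\le\Bigl(1-\frac1K\Bigr)\mathbb P(\Phi\ge0).$$
*The two bounds agree for all but finitely many $\gamma$. The algorithm of Section 3 attains the upper bound when $\delta\to0$ sufficiently slowly.*

**Corollary 1.** *Let $\gamma_1=1$, and let $\gamma_s=\min\{\frac1s,\frac{1-\beta}{s-1}\}$ for $s\ge2$. In the setting of Theorem 1, $R_s\to0$ if $\gamma<\gamma_s$, while $\liminf R_s\ge(1-1/K)\,\omega^{s-1}$ if $\gamma>\gamma_s$. In particular, a fixed layer $s$ is recoverable for every sequence $\theta$ satisfying (1) if and only if $s\le2+\alpha$.*

*Example.* Let $\alpha=0$, so that $\omega=\gamma$, and write $\rho_s=\mathbb P(\Phi>0)$. Evaluating (2) gives
$$\rho_2=\begin{cases}0,&\gamma<\frac12,\\ \gamma,&\gamma>\frac12,\end{cases}\qquad
\rho_3=\begin{cases}0,&\gamma<\frac14,\\ \gamma^2,&\frac14<\gamma\le\frac13,\\ 7\gamma^2-2\gamma,&\frac13\le\gamma\le\frac12,\\ 2\gamma-\gamma^2,&\frac12\le\gamma<1.\end{cases}$$
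Thus the noise exponent in the layer-2 theorem of Wang and Xu is optimal. For $K=2$, the limiting error jumps there from $0$ to $1/4$.

To treat growing $s$, define
$$c_\alpha=1+\frac\alpha2+\frac{\min(\alpha,0)^2}{8},\qquad \psi(\kappa)=1-\beta-\kappa+\kappa\log\frac{\kappa}{1-\beta}.$$
Here $\psi(0)=1-\beta$, and $\psi>0$ on $[0,1-\beta)$.

**Theorem 2 (growing layers).** *Suppose that $s\to\infty$ and $s/\log n\to\kappa\in[0,1-\beta)$, and let $\gamma$ depend on $n$.*

1. *If $\limsup s\gamma^2<\psi(\kappa)/c_\alpha$, then $R_s\to0$, and this is achieved in polynomial time.*
2. *If $\liminf s\gamma^2>\psi(\kappa)/c_\alpha$, then $R_s\to1-1/K$.*

For instance, when $\alpha=0$ and $1\ll s\ll\log n$, the transition occurs at depth $s=\frac12(\log n/\log n\theta)^2$.

**Corollary 2.** *If $\log(n\theta)=o(\sqrt{\log n})$ and $\limsup s/\log n<1-\beta$, then layer $s$ is recoverable.*

For comparison, a typical node has depth $(1-\beta+o(1))\log n$ (Sénizergues, 2021).

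## 5 Discussion

For $\alpha>0$, Theorem 1 does not cover $\gamma>1/(1+\alpha)$. There the subtrees that we must hide are too large for the second-moment bound of Lemma 5. We also leave open the critical windows, layers at or beyond the typical depth, and adaptation to unknown parameters.

---

# Supplementary Material

## S1 Useful Intermediate Results

By monotonicity in $\theta$, in Theorem 2 we may assume $s\gamma^2\to\Gamma\in(0,\infty)$. We call this the *growing case*, and the setting of Theorem 1 the *fixed case*.

The symbols $c,C$ denote positive constants and $\Lambda$ denotes a power of $\log n$. All three may change from line to line, and $\delta>0$ is a small constant. In both cases
$$\log\lambda\ge c\sqrt{\log n},\qquad\max(\gamma,\omega)\le1-c.$$
Hence $\Lambda=\lambda^{o(1)}$. Also $\Lambda^j=n^{o(1)}$ for $j\le(\log n)^{2/3}$. Put
$$t_n=\beta\log n,\qquad \mu=n^\beta\,\frac{((1-\beta)\log n)^{s-1}}{(s-1)!}\ \ge n^\beta.$$
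By Stirling's formula $\mu=n^{1-\psi(\kappa)+o(1)}$, with $\kappa=0$ in the fixed case.

**Construction.** Grow each tree in continuous time. Nodes 1 (the root) and 2 are born at time 0 and are joined by an edge. Each node $v$ has an independent *mark* $\xi_v\sim\mathrm{Gamma}(1+\alpha,1)$. After its birth time $b_v$, it bears children according to a Poisson process of intensity $\xi_ve^{t-b_v}$.

With the marks integrated out, a node that has borne $j$ children gives birth at rate $1+\alpha+j$, which is its degree plus $\alpha$. So the first $n_k$ nodes form tree $k$. We identify a node with its index in the birth order of its tree, as distinct from its name.

Define
$$w_v=\xi_ve^{-b_v},\qquad W_v=\sum_{i\le v}w_i,\qquad a_v=w_v/W_{v-1},$$
and write $w(S)$ and $a(S)$ for sums over $S$. Let $\mathcal W$ be generated by all marks and birth times. Node $i$ gives birth at rate $w_ie^t$. Therefore, given $\mathcal W$, parents are independent, and $v$ has parent $i<v$ with probability $w_i/W_{v-1}$.

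A *line* is the path $x=(x_0,\dots,x_s)$ from a layer-$s$ node to its root. For a decreasing sequence $x$ ending at 1, the event $E_x$ that it is a line satisfies
$$\mathbb P(E_x\mid\mathcal W)=W_{x_0-1}^{-1}\,a_{x_1}\cdots a_{x_{s-1}}\,w_1.\tag{S1}$$

The gaps $b_{v+1}-b_v$, $v\ge2$, are independent exponentials of rates $(2+\alpha)v-2$, so $b_v-\beta\log v$ converges almost surely. Apply also the strong law and the Borel–Cantelli lemma to the marks. With probability tending to one as $C\to\infty$, for all $v$,
$$|b_v-\beta\log v|\le C,\qquad \xi_v\le C\log(v+1),\qquad C^{-1}\le W_v/v^{1-\beta}\le C,$$
and each interval $(v/2,v]$ with $v\ge C$ contains at least $v/C$ nodes with marks in $[1,2]$. Errors are bounded, so it suffices to fix $C$ and work on this $\mathcal W$-measurable event. On it, for $2\le v\le n$,
$$w_v\le\Lambda v^{-\beta},\qquad a_v\le\frac\Lambda v,\qquad\sum_{i=2}^n a_i\le\Lambda,\qquad\sum_{i=2}^vW_{i-1}^{-1}\le Cv^\beta.\tag{S2}$$

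**Blocks.** The root forms a block by itself. Divide $2,3,\dots$ into consecutive blocks, closing a block as soon as its $a$-sum reaches $\eta=(\log n)^{-2}$. At most $\Lambda$ blocks meet $\{1,\dots,n\}$. A block $\{v,\dots,v'\}$ satisfies $W_{v'-1}\le e^\eta W_{v-1}$, so $v'\le Cv$. Define
$$y(v)=1-\log_n(\text{first node of the block of }v).$$
Then $v\asymp n^{1-y(v)}$ and $y(v)=1-b_v/t_n+O(1/\log n)$. For a line we write $y_j=y(x_j)$.

A *late leaf* of tree $k$ is a leaf of index above $n_k/2$ whose parent has index at most $n_k/2$. We count each node among its own descendants.

**Lemma 1.** *Outside an event of probability $O(n^{-10})$, the following hold in every tree.*

- *(a) For all $v$, $\ c\,\xi_v(n/v)^\beta-\Lambda\le\deg_{\boldsymbol F}(v)\le C\xi_v(n/v)^\beta+\Lambda$.*
- *(b) For all $v\le t$, node $v$ has at most $\Lambda t/v$ descendants of index at most $t$.*
- *(c) There are at least $cn$ late leaves.*

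*Proof.* (a) Given $\mathcal W$, the number of children of $v$ is a sum of independent indicators with mean $w_v\sum_{v<i\le n_k}W_{i-1}^{-1}$. Apply Chernoff's bound.

(b) We may assume $v\ge3$. If $v$ has $D_t$ descendants among the first $t$ nodes, the next node joins them with probability $(D_t-\beta)/(t-2\beta)\le D_t/(t-2)$. So the mean of $D_t(D_t+1)\cdots(D_t+r-1)$ grows by a factor of at most $1+r/(t-2)$ in that step. Hence $\mathbb ED_t^r\le r!\,(3t/v)^r$. Apply Markov's inequality with $r=\lceil\log n\rceil$ and a union bound.

(c) Given $\mathcal W$, each $v>n_k/2$ with $\xi_v\le2$ is a late leaf with probability at least $c$. Changing one parent changes the count by at most 3. Apply the bounded differences inequality. ∎

**Lemma 2.** *The following hold for each tree $k$ and each fixed $\delta>0$.*

- *(a) Both $|\mathcal L_s^k|/\mu$ and its reciprocal are $O_p(1)$, and $\mathbb E[|\mathcal L_s^k|^2\mid\mathcal W]=O_p(\mu^2)$. Whp, at most $\mu n^{o(1)}$ nodes have depth at most $s+L$.*
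- *(b) All but $o_p(\mu)$ lines have $y_0\le\delta\gamma$, have $\xi_{x_j}\ge\eta$ for all $j\ge1$, and have their nodes in distinct blocks.*
- *(c) In the fixed case, the empirical law of $(y_1,\dots,y_{s-1})$ over the lines converges weakly, in probability, to the law of uniform order statistics.*
- *(d) In the growing case, all but $o_p(\mu)$ lines satisfy $|y_j-j/s|\le\delta\gamma$ for all $j\le j_0$.*

*Proof.* Consider a node born at time 0 with mark $\xi$. Chains of $r$ successive descendants, born at times $t_1<\dots<t_r$, have mean measure
$$\xi(1+\alpha)^{r-1}e^{t_r}\,dt_1\cdots dt_r.\tag{S3}$$
Under this measure, the first $r-1$ marks are independent $\mathrm{Gamma}(2+\alpha,1)$ variables.

Let $Z_r(t)$ count the chains with $t_r\le t$, and put $g_r(t)=e^t((1+\alpha)t)^{r-1}/(r-1)!$. In the range $t\ge2$, $r-1\le(1+\alpha)t$, the function $g_r(t)$ is nondecreasing in $r$, and
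$$c\,\xi g_r(t)\le\mathbb E[Z_r(t)\mid\xi]=\xi\int_0^tg_r\le\xi g_r(t).$$

Since $Z_r(t)$ is a Poisson sum over children, its conditional variance is the expected number of ordered pairs of chains that start at the same child. Split by the last common node. Then use $g_{r-i}(t-b)\le e^{-b}g_r(t)$ and the binomial identity $\sum_{i=1}^{r-1}g_i(b)g_{r-i}(t-b)=g_{r-1}(t)$. With $g_0=0$, this gives
$$\begin{aligned}\operatorname{Var}(Z_r(t)\mid\xi)&\le\xi g_r(t)+C\xi\sum_{i=1}^{r-1}\int_0^tg_i(b)g_{r-i}(t-b)^2\,db\\&\le C\xi g_r(t)\bigl(1+g_{r-1}(t)\bigr).\end{aligned}\tag{S4}$$
These constants depend only on $\alpha$. The same variance bound holds for chains with restricted birth times.

(a) Layer $s$ consists of chains of length $s$ from node 1 and of length $s-1$ from node 2, stopped at time $b_{n_k}=t_n+O(1)$. Moreover $g_s(t_n+O(1))\asymp\mu$. Markov's inequality gives the upper bounds, as well as $\mathbb E[|\mathcal L_{s-1}^k|\mid\mathcal W]=O_p(\mu)$.

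For the lower bound, keep only the root's children born after time $h$. They are distributed as the children of a node born at time $h$ with mark $\xi_1e^h$. By (S4), their contribution up to time $t_n-C$ is at least half its mean, except with conditional probability $O(1/(\xi_1e^h))$. For fixed $h$, this mean has order $\xi_1\mu$. Let $n\to\infty$ and then $h\to\infty$.

(b) Normalize (S3), stopped at time $t_n+C$, to a probability measure. Under it $t_n-t_r$ is tight, and some intermediate mark is below $\eta$ with probability $O(s\eta)=o(1)$. Also $\xi_1,\xi_2\ge\eta$ whp. Markov's inequality gives the first two claims.

If $x_j$ and $x_{j+1}$ share a block, delete $x_{j+1}$ from (S1). Its possible values have $a$-sum less than $\eta$. So the conditional mean number of such lines is at most $s\eta\,\mathbb E[|\mathcal L_{s-1}^k|\mid\mathcal W]=o_p(\mu)$.

(c) Fix a real $h$ and a box $B$. Count the chains from node 1 that are born by time $t_n+h$ and have $(1-b_{x_j}/t_n)_{1\le j<s}\in B$. By (S3) and (S4), this count divided by $\mu$ tends in probability to $\xi_1e^h$ times the probability of $B$ under uniform order statistics. Monotonicity in $h$ makes the convergence uniform on compact sets, so we may take $h=b_{n_k}-t_n$. Node 2 contributes only $o_p(\mu)$.

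(d) Under the normalized measure, the intermediate birth times are uniform order statistics on $(0,t_r)$. For fixed $z>0$ and given $t_r=t_n+O(1)$, the number of them above $(1-z\gamma)t_n$ is binomial with mean $(z+o(1))s\gamma\to\infty$. Apply the law of large numbers on a fine finite grid of values of $z$, and then Markov's inequality. ∎

We will use (d) through a Riemann sum. Let $\varphi(z)=1$ for $z\le1+\alpha/2$, and $\varphi(z)=(1-z)_+$ otherwise. Then $\int_0^{3+\alpha}\varphi=c_\alpha$. Thus, for $\omega'=(1\pm\delta)\omega$, every line as in (d) satisfies
$$\sum_{j=1}^{j_0}\bigl(\gamma-y_j\mathbf 1\{y_j>\omega'\}\bigr)_+=c_\alpha\Gamma+O(\delta)+o(1).\tag{S5}$$
Note also that $j_0=O(\sqrt{\log n})$.

## S2 Proof of the Lower Bounds

Fix $\delta\in(0,\beta)$. Consider a decreasing sequence $x=(x_0,\dots,x_s)$ that ends at the root and has $y_0\le(1-\delta)\omega$. Let $I$ be the last index with $y_I\le(1-\delta)\omega$.

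We call $x$ *hard* if there is $J$, with $I<J\le\min\{s,(\log n)^{2/3}\}$, such that $x_0,\dots,x_J$ lie in distinct blocks, $y_j\le(1-\delta)\gamma$ for $I<j<J$, and one of the following holds:
$$I\gamma+\sum_{I<j<J}(\gamma-y_j)+\gamma-\beta y_J+\log_n\mu-1\ge\delta,\tag{H1}$$
$$J=I+1\quad\text{and}\quad I\gamma+\log_n\mu-1\ge\delta.\tag{H2}$$
We always take the least such $J$. Whether a given $J$ qualifies depends only on the blocks of $x_0,\dots,x_J$. Condition (H2) forces $I\ge1$.

The next proposition says that every estimator labels the hard lines of all trees in the same proportions.

**Proposition 1.** *For any sequence of estimators there are random $\nu_1,\dots,\nu_K\ge0$, summing to one, such that for all $i$ and $k$,*
$$\sum_{\text{hard lines }x\text{ of tree }k}\bigl(\mathbf 1\{\hat\ell(x_0)=i\}-\nu_i\bigr)=o_p(\mu).$$

### S2.1 The Lower Bounds in Theorems 1 and 2

Suppose that in each tree a fraction at least $\rho-o_p(1)$ of the lines is hard. By Proposition 1 and Lemma 2(a), the error under every permutation $\sigma$ is at least
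$$\frac1K\sum_k\rho\,(1-\nu_{\sigma(k)})-o_p(1)=\rho\Bigl(1-\frac1K\Bigr)-o_p(1).$$
It remains to count the hard lines.

*Fixed case.* Take a line as in Lemma 2(b) with $\Phi>2\delta$, and with every $y_j$ at distance more than $2\delta$ from both $\gamma$ and $\omega$. Let $J$ be the least maximizer of $\Phi_J$, and recall that $\log_n\mu\to\beta$.

If $J\le I$, then $\Phi=J\gamma-1+\beta$, so (H2) holds with index $I+1$. If $J>I$, then no $j$ with $I<j<J$ has $y_j>\gamma$, since that would give $\Phi_j\ge\Phi_J$. So the left side of (H1) equals $\Phi+o(1)$. In either case the line is hard. By Lemma 2(c), we may take $\rho$ arbitrarily close to $\mathbb P(\Phi>0)$ as $\delta\to0$.

*Growing case.* Take a line as in Lemma 2(b) and (d). Let $J$ be the first index after $I$ with $y_J>(1-\delta)\gamma$, so that $J\le j_0$. By (S5), the left side of (H1) equals $c_\alpha\Gamma-\psi(\kappa)+O(\delta)+o(1)$. If $c_\alpha\Gamma>\psi(\kappa)$ and $\delta$ is small, the line is hard. Hence $\rho=1$. ∎

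### S2.2 Proof of Proposition 1

All probabilities in this proof are conditional on $\mathcal W$. We will make a sequence of changes to the graph, each of small cost in total variation, until $x_0$ is touched only by noise. The changes are justified by Lemmas 3–5 in Section S5.

We first record a consequence of Lemma 3.

> $(\ast)$ If $\theta_0v\ge\lambda^{\delta/2}$, then adding the random parent edge of $v$ to an independent $\mathrm{ER}(\theta_0)$ graph costs at most $\lambda^{-c}$ in total variation.

Indeed, the parent law satisfies $p(i)\le\Lambda i^{-\beta}v^{\beta-1}$. Take $\varepsilon=\lambda^{-\delta/4}$. Then $p(i)>\varepsilon\theta_0$ forces $(i/v)^\beta\le\Lambda\lambda^{-\delta/4}$. Since $W_i\asymp i^{1-\beta}$, these $i$ have total probability at most $\lambda^{-c}$.

**Step 1: reference nodes.** Let $Z$ consist of the last $\lceil\log n\rceil$ nodes of tree 1. Apply $(\ast)$ conditionally on the rest of the forest. At cost $o(1)$ we may delete their parent edges, which changes layer counts by at most $|Z|=o(\mu)$. So we treat $Z$ as a set of nodes outside the trees, isolated in $\boldsymbol F$.

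Let $\nu_i$ be the fraction of $Z$ labelled $i$. Fix $i$ and $k$, put $f(u)=\mathbf 1\{\hat\ell(u)=i\}-\nu_i$, and let $\Delta$ be the sum in the proposition. It suffices to show that
$$\mathbb E\Delta^2=\sum_{x'\text{ hard}}\mathbb P(E_{x'})\,\mathbb E[f(x_0')\Delta\mid E_{x'}]=o_p(\mu^2).\tag{S6}$$
Fix $x'$ and condition on $E_{x'}$. This fixes the parents along $x'$ and leaves all other parents independent.

**Step 2: reduction to a product measure.** First discard the hard lines with $x_j\in x'$ for some $j<J$. Such a node equals $x_j'$ and has $y_j\le1-c$. Splitting by the first such $j$ and using (S2), the expected number of these lines is at most $1+n^{\beta(1-c)+o(1)}=o(\mu)$.

Group the remaining hard lines into *cells*. A cell specifies $I$, $J$, the nodes $x_0,\dots,x_I$, and the blocks $B_{I+1},\dots,B_J$ of the next ancestors. For a given cell, also condition on all parents up to the end of $B_J$. This determines
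$$S=\{v\in B_J:v\text{ has depth }s-J\}.$$
The conditional mean number of lines in the cell is $q\,w(S)$, where
$$q=W_{x_0-1}^{-1}\prod_{j=1}^Ia_{x_j}\prod_{I<j<J}a(B_j\setminus x').$$
By (S2), the sum of $q$ over all cells is at most $n^{\beta+o(1)}$. After discarding a further $o(\mu)$ lines in expectation, we may therefore assume
$$w(S)\ge\mu n^{-\beta-\delta/2}.\tag{S7}$$

The cell contributes $q\,w(S)\,\mathbb E^*[f(x_0')f(x_0)]$, where $\mathbb P^*$ is the following law.

- Draw a forest $\tilde{\boldsymbol F}$ from the current conditional law.
- Independently, draw $x_j\in B_j\setminus x'$ proportionally to $a$ for $I<j<J$, and draw $x_J\in S$ proportionally to $w$.
- Replace the parent of $x_j$ by $x_{j+1}$ for each $j<J$. Then add the noise and the names.

We claim that, uniformly over cells satisfying (S7),
$$\bigl|\mathbb E^*[f(x_0')f(x_0)]\bigr|\le o(1)+C\,\mathbb P^*(\tilde{\boldsymbol F}\text{ violates Lemma 1}).\tag{S8}$$
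Summed over cells and over $x'$, the first term gives $o(1)\,\mathbb E|\mathcal L_s^k|^2=o_p(\mu^2)$. Since $w(S)\le Cn^{1-\beta}$, the second gives at most $n^{2+o(1)}\,\mathbb P(\boldsymbol F\text{ violates Lemma 1})=o_p(1)$. Thus (S8) implies (S6).

The product $f(x_0')f(x_0)$ is the average over $z,z'\in Z$ of
$$\bigl(f(x_0')-f(z')\bigr)\bigl(f(x_0)-f(z)\bigr).$$
The terms with $z=z'$ contribute at most $1/|Z|$. For $z\ne z'$, consider the joint law of the named graph and the names of $x_0,z,x_0',z'$. It suffices to approximate this by a law that is unchanged when the names of $x_0$ and $z$ are interchanged and the graph is kept fixed. Under such a law the displayed product has mean zero.

Write the noise as a union of $J+1$ independent $\mathrm{ER}(\theta_0)$ graphs, where $\theta_0\ge\theta/(J+1)$. Reserve one for each edge of the path $x_0,\dots,x_J$. Steps 3–5 use the remaining *spare* graph.

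**Step 3: restoring parent edges.** For $I<j<J$ we have $\theta_0x_j\ge\lambda^\delta/\Lambda$. By $(\ast)$, we may put back the $\tilde{\boldsymbol F}$-parent edges of these nodes, at total cost $J\lambda^{-c}=o(1)$.

The graph is now the union of the noise, the path, and a *base forest*, namely $\tilde{\boldsymbol F}$ without the parent edges of $x_0,\dots,x_I$. The base forest is independent of $x_{I+1},\dots,x_J$.

**Step 4: hiding the descendants of $x_0,\dots,x_I$.** Let $\tau$ be the union of the components of these nodes in the base forest. It is disjoint from $x'$. Let $M$ be its number of nonroot nodes and $D$ its maximum degree. Let $P_0$ be the set of late leaves of tree $k$ in $\tilde{\boldsymbol F}$ that lie outside $\tau$ and $x'$. Unless Lemma 1 is violated,
$$M\le\Lambda n^{(1-\delta)\omega},\qquad D\le\Lambda\lambda^{(1-\delta)/2},\qquad|P_0|\ge cn.\tag{S9}$$

Condition on $P_0$ and on all parents of nodes outside $P_0$. These determine $\tau$ and whether (S9) holds, and we assume that it does. The parents of the nodes in $P_0$ are then i.i.d., chosen proportionally to $w$ among the nodes outside $\tau$ of index at most $n_k/2$.

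Let $H$ consist of the nodes of $(n_k/4,n_k/2]$ outside $\tau$. Then $w(H)\ge cn^{1-\beta}$, and $S$ is disjoint from both $H$ and $\tau$. Let $P_1$ and $Q$ be the subsets of $P_0$ with parents in $H$ and in $S$, respectively. By Chernoff's bound and (S7), whp
$$|P_1|\ge cn,\qquad|Q|\ge c\mu n^{-\delta/2}.$$
Condition on these two sets and on the remaining parents in $P_0$. The parents in $P_1$ are i.i.d. with law $p\propto w$ on $H$, and $\max p\le\Lambda/n$. The parents in $Q$ are i.i.d. with the law of $x_J$.

Let $P$ consist of $P_1$ and the nonroot nodes of $\tau$. Given the names outside $P$, the names within $P$ are uniformly permuted. We apply Lemma 5 with $r=I+1$ and $\varepsilon=\Lambda/\lambda$. Its conditions hold because
$$\frac{\Lambda D^2}{\lambda}\le\Lambda\lambda^{-\delta},\qquad\frac{\Lambda M^2}{n\lambda}\le\Lambda n^{(1-\delta)(2+\alpha)\gamma-1-\gamma}\le\Lambda\lambda^{-\delta}.$$
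The last inequality uses $(1+\alpha)\gamma\le1$. So at cost $o(1)$ we may erase the edges of $\tau$ and give every node of $P$ an independent parent from $p$. The nodes $x_0,\dots,x_I$ are now isolated in the base forest.

**Step 5: making $x_1,\dots,x_I$ exchangeable with many leaves.** If $I\ge1$, divide $P$ by index into $I$ parts, each of size at least $cn/I$.

If (H1) holds, set $J'=J$. For $1\le j\le I$, give $x_j$ an independent parent from $p$, and let *group $j$* consist of $x_j$ and the $j$-th part. By Lemma 3 this costs $o(1)$ in total.

Otherwise (H2) holds, and we set $J'=I$. Proceed in the same way for $1\le j<I$. Move the path edge $\{x_I,x_J\}$ into the base forest, and let group $I$ be $Q\cup\{x_I\}$.

In either case, each group consists of leaves of the base forest with i.i.d. parents. Reveal the named base forest, the spare noise, the set of names in each group, and the name of every node outside the groups. By exchangeability, the name of $x_j$ is uniform in group $j$ for $1\le j\le I$, independently over $j$. The nodes $x_j$ with $I<j\le J'$ keep their independent laws.

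Hence the names of $x_1,\dots,x_{J'}$ are independent and have disjoint supports. Their point masses are at most $1/m_j$, where
$$m_j=\begin{cases}n/\Lambda,&j\le I,\ j<J',\\ n^{1-y_j}/\Lambda,&I<j<J',\\ \mu n^{-\beta y_J-\delta/2}/\Lambda,&j=J'=J,\\ c\mu n^{-\delta/2},&j=J'=I.\end{cases}$$
The second case uses (S2) and $a(B_j\setminus x')\ge\eta-\Lambda n^{-c}\ge\eta/2$. The third uses (S2) and (S7).

**Step 6: erasing the first edge.** For $j<J'$ we have $\theta_0m_j\ge\lambda^\delta/\Lambda$. Condition (H1) or (H2) gives
$$\prod_{j=1}^{J'}\theta_0m_j\ge n^{\delta/2}\Lambda^{-J}=n^{\delta/2-o(1)}.$$
By Lemma 4, we may erase the edge $\{x_0,x_1\}$ at cost $o(1)$. Now both $x_0$ and $z$ are touched only by noise, so their names are exchangeable. This proves (S8), and with it the proposition. ∎

## S3 Proof of the Upper Bounds

**Ranks.** Let $\operatorname{sc}(v)$ be the number of neighbors of $v$ in $U$. By Bernstein's inequality, whp every $v\notin U$ satisfies
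$$\bigl|\operatorname{sc}(v)-\theta|U|-(1-\theta)\eta\deg_{\boldsymbol F}(v)\bigr|\le\Lambda\bigl(\sqrt\lambda+\sqrt{\deg_{\boldsymbol F}(v)}\bigr).$$
Call $x\notin U$ *visible* if $\xi_x\ge\eta$ and $y(x)>(1+\delta)\omega$. By Lemma 1(a), its forest degree is at least $c\eta(n/x)^\beta\ge\lambda^{(1+\delta)/2}/\Lambda$. Hence, for a fixed power $\Lambda_1$ of $\log n$,
$$x\text{ visible},\ \operatorname{rk}(v)\le\operatorname{rk}(x)\ \Longrightarrow\ \deg_{\boldsymbol F}(v)\ge\tfrac12\deg_{\boldsymbol F}(x)\ \Longrightarrow\ v\le\Lambda_1x.\tag{S10}$$
The noise edges with both ends outside $U$ are independent of the ranks, given $\boldsymbol F$ and $U$.

**Anchors.** We have $\xi_vv^{-\beta}\to0$. So by Lemma 1(a) and (S10), for each $L_0$ and $\varepsilon>0$ there is $L_1$ with the following property. With probability at least $1-\varepsilon-o(1)$, the first $L_0$ nodes of every tree avoid $U$ and outrank all nodes of index above $L_1$.

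Apply this with $L_0=1$, and then again with $L_0$ equal to the resulting $L_1$. The first $L_1$ nodes of every tree then have rank at most $L$. Since $L^2\theta\to0$, whp no noise edge joins two nodes of rank at most $L$. So these $K$ subtrees lie in distinct components, and the roots outrank the nodes of all other components.

Thus, whp, the anchors are subtrees of $\boldsymbol F$, each containing one root and at most $L$ nodes. Let $\mathcal B$ be the set of nodes of depth at most $s+L$. We obtain the following fact.

> $(\ast\ast)$ A path of length at most $s$ from a node to the anchor of another tree uses an edge outside $\boldsymbol F$. The last such edge ends in $\mathcal B$.

**The address of a line.** A given line avoids $U$ with probability $1-O(s\eta)=1-o(1)$. Whp, for all $t$, every node has at most $\Lambda(1+\theta t)$ noise neighbors of index at most $t$. For a line as in Lemma 2(b) that avoids $U$, it follows that
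$$r_j\le\begin{cases}\Lambda\lambda,&y_j\le(1+\delta)\omega,\\ \Lambda n^{(\gamma-y_j)_+},&y_j>(1+\delta)\omega.\end{cases}\tag{S11}$$
In the first case, Lemma 1(a) bounds the total degree of $x_{j-1}$ by $\Lambda\lambda$. In the second, (S10) restricts the competitors of $x_j$ to indices at most $\Lambda_1x_j$. By Lemma 1(b), at most $\Lambda$ of these are forest neighbors of $x_{j-1}$.

### S3.1 The Upper Bound in Theorem 1

We first show that whp
$$|\{v\in\mathcal B:\overline{\operatorname{rk}}(v)\le t\}|\le n^{o(1)}t^\beta\qquad\text{for all }t>0.\tag{S12}$$
Suppose that $\operatorname{rk}(v)=t\le n^{1-\omega-\delta}$. By Chernoff's bound for $U$, uniformly in $t$, the first $\Lambda t$ nodes of tree 1 include at least $t$ visible nodes. One of them has rank at least $t$, so (S10) gives $v\le\Lambda t$. Hence $v\le\Lambda\,\overline{\operatorname{rk}}(v)$ for all $v\notin U$.

By (S1) and (S2), the conditional mean number of nodes of $\mathcal B$ with index at most $t$ is at most $\Lambda^{s+L}t^\beta$. Markov's inequality over dyadic $t$ gives (S12).

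*Wrong anchors.* Condition on $\boldsymbol F$, $U$ and the ranks. Fix $u$, $J$ and $r_1,\dots,r_{J-1}$. Following this address examines no pair joining $u_{J-1}$ to an unvisited node. By (S12), the probability of a noise edge from $u_{J-1}$ to an unvisited node of $\mathcal B$ satisfying (3) is at most
$$\frac{n^{-\delta+o(1)}}{r_1\cdots r_{J-1}}.$$
Sum over $J$ and over addresses, and use $(\ast\ast)$. The node $u$ accepts a wrong anchor with probability at most $n^{-\delta+o(1)}$.

*The correct anchor.* Take a line satisfying (S11), with $\Phi<-2\delta$ and with no $y_j$ within $2\delta$ of $\omega$. By (S10), $\overline{\operatorname{rk}}(x_J)\le\Lambda n^{1-\hat y_J}$. So the left side of (3) is at most $n^{\Phi_J+o(1)}$, and the line is accepted.

A node that accepts nothing is mislabelled with probability $1-1/K$. By Lemma 2(c), the limit superior of the error is at most
$$\Bigl(1-\frac1K\Bigr)\,\mathbb P\Bigl(\Phi\ge-2\delta\ \text{ or }\ \min_j|y_j-\omega|\le2\delta\Bigr).$$
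Letting $\delta\to0$ gives the upper bound.

Finally, each $\Phi_J$ is piecewise affine in $(y_1,\dots,y_{s-1})$. Its constant pieces have values $i\gamma-1$ or $i\gamma-1+\beta$ with $1\le i\le s$. So $\mathbb P(\Phi=0)=0$ for all but finitely many $\gamma$. ∎

### S3.2 The Upper Bound in Theorem 2

Choose $\zeta$ with $c_\alpha\Gamma<\zeta<\psi(\kappa)$. The number of addresses searched is at most $n^\zeta(\sum_{r\le n}1/r)^{j_0}=n^{\zeta+o(1)}$.

*Wrong anchors.* Condition on $\boldsymbol F$, $U$ and the ranks, and fix $u$ and an address. Whenever the search visits a node, reveal its noise edges to the unvisited nodes. By $(\ast\ast)$, a wrong acceptance requires one of these edges to end in $\mathcal B$. By Lemma 2(a) and $\lambda=n^{o(1)}$, this has probability at most
$$(j_0+\lambda+2)\,\theta\,|\mathcal B|\le n^{-\psi(\kappa)+o(1)}.$$
The union bound over addresses tends to zero.

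*The correct anchor.* Take a line satisfying Lemma 2(b), Lemma 2(d) and (S11), with $\delta$ small. By (S5), $r_1\cdots r_{j_0}\le n^\zeta$, so the search reaches $x_{j_0}$. All $x_j$ with $j\ge j_0$ are visible, and $x_{j_0}\le Cn/\lambda^2$. Put
$$\mathcal D=\bigcup_{j=j_0}^s\{\text{descendants of }x_j\text{ with index at most }\Lambda_1x_j\}.$$
By Lemma 1(b), $|\mathcal D|\le\Lambda$. Except with probability $\Lambda\theta x_{j_0}=o(1)$, no noise edge joins $\mathcal D$ to a node of index at most $\Lambda_1x_{j_0}$.

On this event, we claim that the growing tree stays a subtree of $\boldsymbol F$ inside $\mathcal D$ until it reaches the root. Suppose that this holds so far and that its oldest node is $x_j$. Then $x_{j+1}$ is a candidate, so by (S10) the next node has index at most $\Lambda_1x_{j+1}$. It is therefore attached by a forest edge. Hence it is $x_{j+1}$ or a descendant of $x_j$, and it lies in $\mathcal D$.

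The root is thus reached along the true line within $|\mathcal D|\le\lambda$ steps, and its anchor is accepted. This holds for all but $o_p(\mu)$ lines, so $R_s\to0$. ∎

## S4 Proofs of the Corollaries

*Corollary 1.* We have $\Phi_J\le J\gamma-1+\beta$ for $J<s$, and $\Phi_s\le s\gamma-1$. All of these are equalities when $y_1,\dots,y_{s-1}<\omega$, an event of probability $\omega^{s-1}$. Theorem 1 gives the first claim.

Every $\gamma\in(0,\beta)$ lies in the range of Theorem 1, and $\gamma_s\ge\beta$ exactly when $s\le1/\beta=2+\alpha$. Monotonicity in $\theta$ gives the second claim. ∎

*Corollary 2.* Pass to a subsequence along which either $s$ is constant, or $s\to\infty$ and $s/\log n$ converges. In the first case, use Corollary 1 and monotonicity. In the second, $s\gamma^2\to0$ and Theorem 2 applies. ∎

## S5 Technical Lemmas

**Lemma 3 (hiding an edge).** *Let $\boldsymbol R\sim\mathrm{ER}(\theta_0)$, let $x$ be a fixed node, and let $Y\ne x$ be an independent node with law $p$. For every $\varepsilon>0$,*
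$$d_{\mathrm{TV}}(\boldsymbol R+\{x,Y\},\boldsymbol R)\le\mathbb P\bigl(p(Y)>\varepsilon\theta_0\bigr)+\sqrt\varepsilon.$$

*Proof.* The likelihood ratio is $\sum_vp(v)A_{xv}/\theta_0$, where $A$ is the adjacency matrix. The distance is half its mean absolute deviation under $\mathrm{ER}(\theta_0)$. The terms with $p(v)\le\varepsilon\theta_0$ have total variance at most $\varepsilon$. The other terms have mean absolute deviation at most twice their total mass. ∎

**Lemma 4 (hiding the first edge of a path).** *Let $t=\log n\ge2$. Let $X_0$ be fixed, and let $X_1,\dots,X_J$ be independent nodes with disjoint supports that avoid $X_0$. Suppose that $X_j$ has point masses at most $1/m_j$, where*
$$\theta_0m_j\ge t^4\quad(1\le j<J),\qquad\prod_{j=1}^J\theta_0m_j\ge t^{J+1}.$$
*Let $\boldsymbol R_0,\dots,\boldsymbol R_{J-1}$ be independent $\mathrm{ER}(\theta_0)$ graphs, independent of the nodes. Then omitting the planted edge $\{X_0,X_1\}$ changes the law of $(\boldsymbol R_j+\{X_j,X_{j+1}\})_{0\le j<J}$ by at most $(2J+2)/t$ in total variation.*

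*Proof.* Let $\pi_j$ be the law of $X_j$, and let $p_j$ be its posterior given the graphs with indices $j,\dots,J-1$. Put $h_j=p_j(X_j)/\theta_0$, so that $h_J\le1/(\theta_0m_J)$. If $A$ is the adjacency matrix of graph $j\ge1$, then
$$p_j(v)=\frac{\pi_j(v)}{Z_j}\sum_up_{j+1}(u)\frac{A_{vu}}{\theta_0}.$$
The normalizer $Z_j$ is the likelihood ratio of graph $j$, given the later graphs, against $\mathrm{ER}(\theta_0)$. Hence $\mathbb P(Z_j<1/t)\le1/t$.

At $v=X_j$, the term $u=X_{j+1}$ of the sum equals $h_{j+1}$. The other terms have total mean at most 1. So, except with probability $2/t$,
$$h_j\le\frac{t\,(h_{j+1}+t)}{\theta_0m_j}.$$
By downward induction, except with probability $2J/t$,
$$h_j\le\frac{t^{J-j}}{\prod_{i\ge j}\theta_0m_i}+\frac2{t^2}\qquad\text{for all }1\le j\le J.$$
In particular $h_1\le3/t^2$. Apply Lemma 3 conditionally on graphs $1,\dots,J-1$, with $p=p_1$ and $\varepsilon=3/t^2$. ∎

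**Lemma 5 (hiding a forest among leaves).** *Let $O,P,H$ be disjoint node sets with $|O|=r\ge1$ and $|P|=N\le n$. Let $p$ be a law on $H$ with $\max p\le\varepsilon\theta_0$, where $\varepsilon\le(\log n)^{-2}$. Let $\tau$ be a forest with root set $O$, with $M\le N/2$ other vertices, and with maximum degree at most $D$. Consider two random graphs:*

- *(i) Place the nonroot vertices of $\tau$ in $P$ by a uniform injection, join each unused node of $P$ to an independent sample from $p$, and add $\mathrm{ER}(\theta_0)$.*
- *(ii) Join every node of $P$ to an independent sample from $p$, and add $\mathrm{ER}(\theta_0)$.*

*Their total variation distance tends to zero if*
$$\frac{rD^2}{N\theta_0}\to0\qquad\text{and}\qquad\frac{M^2}{N}\Bigl(\varepsilon+\frac1{N\theta_0}\Bigr)\to0.$$

*Proof.* The *row* of $v\in P$ is its set of edges to $H$. Let $Q_0$ be the law of a pure noise row, and $Q_1$ the law of a row with an added sample from $p$. Their likelihood ratio is $Y=dQ_1/dQ_0=\sum_hp(h)A_{vh}/\theta_0$. Under $Q_0$ it has mean 1 and variance at most $\varepsilon$, and Chernoff's bound gives $Q_0(Y<1/2)\le e^{-1/(8\varepsilon)}$.

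In (i), replace the law $Q_0$ of the $M$ used rows by $Q_0'=Q_0(\,\cdot\mid Y\ge1/2)$. This costs at most $Me^{-1/(8\varepsilon)}=o(1)$. Since $Y^{-1}\mathbf 1\{Y\ge1/2\}\le2-Y+2(Y-1)^2$, we have $\chi:=\chi^2(Q_0'\,\|\,Q_1)\le3\varepsilon$ for large $n$.

Under (ii), the rows and the pairs inside $O\cup P$ are all independent. So the likelihood ratio of the modified (i) against (ii) has second moment
$$\mathbb E\bigl[(1+\chi)^{V}\theta_0^{-E}\bigr],$$
where $V$ and $E$ count the nonroot vertices and the edges shared by two independent copies of $\tau$.

A shared component with $k\ge1$ edges contributes a factor of at most $(4/\theta_0)^k$. Expand the factors $1+\chi$ of the isolated shared vertices. The integrand is then at most the total weight of the common subgraphs without isolated roots, where each edge has weight $4/\theta_0$ and each isolated vertex has weight $\chi$.

Fix the first copy, and take a subgraph of it with $v$ nonroot vertices. It lies in the second copy with probability at most $(2/N)^v$ times its number of root-preserving embeddings into $\tau$. That number is at most the product of the corresponding numbers for its components. Hence the second moment is at most $e^\Sigma$, where $\Sigma$ sums the contributions of connected subgraphs.

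There are at most $4^k$ plane trees with $k$ edges, and $\tau$ has $M$ edges. Building a subtree one edge at a time gives the following upper bounds.

| Connected subgraph | Choices | Embeddings | $v$ |
|---|---|---|---|
| One nonroot vertex | $M$ | $M$ | $1$ |
| $k\ge1$ edges, containing a root | $r(4D)^k$ | $D^k$ | $k$ |
| $k\ge1$ edges, containing no root | $2M4^kD^{k-1}$ | $2MD^{k-1}$ | $k+1$ |

We may assume $M,D\ge1$. Then
$$\Sigma\le\frac{2\chi M^2}{N}+\Bigl(r+\frac{8M^2}{ND^2}\Bigr)\sum_{k\ge1}\Bigl(\frac{32D^2}{N\theta_0}\Bigr)^k\longrightarrow0.$$
The second moment therefore tends to 1, and the total variation distance tends to 0. ∎
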